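# On the Worst-Case Asymptotic Error of Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadić (2001) bounded the asymptotic error of TD(λ) by a dimension-free multiple of the best linear approximation error. This paper determines what becomes of that bound when his conditions on the stepsizes and on the laws of large numbers are changed, while his other conditions are kept. The stepsizes may vary between $cn^{-p}$ and $\kappa cn^{-p}$, where $1/2<p\le1$. A law of large numbers, at the rate matching $p$, is required only for the single-state second moments of the features and the cost-to-go function. A variance condition is placed on the noise. The iterates are bounded for all such problems if and only if $\kappa$ is below an explicit threshold. Below it, the worst-case error ratio with $d$ features is exactly $C^d$, where $C$ is the worst-case ratio with one feature. The constant $C$ is found in closed form when $\kappa=1$ or $\lambda\in\{0,1\}$. In particular, on positive Harris chains meeting these conditions, replacing the stepsizes $n^{-1}$ by $n^{-p}$ with $1/2<p<1$ raises the optimal constant to the power $d$.

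**Keywords:** temporal-difference learning, approximation error, lower bounds, positive Harris recurrence, operator angle

## 1. Introduction

Temporal-difference learning approximates the discounted cost-to-go function of a Markov chain by a linear combination of $d$ features. Extending Tsitsiklis and Van Roy (1997), Tadić (2001) proved two statements about it. The iterates converge almost surely, and the error of their limit is at most $(1-\alpha\lambda)/(1-\alpha)$ times the smallest error attainable with the features. Here $\alpha$ is the discount factor and $\lambda$ the trace parameter. He assumed that the stepsizes satisfy $n\gamma_n\to c>0$, and that products of features and costs obey laws of large numbers at every time lag. He suggested that convergence cannot be proved under less.

An algorithm that fails to converge may still stay close to the best approximation. It is therefore natural to ask how far the second statement extends. This paper shows that it extends to a much larger class of problems, but only with a constant that is exponential in $d$. That constant is identified exactly.

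Let $\beta=\alpha\lambda$ and

$$
C_0=\frac{1-\alpha\beta}{\sqrt{(1-\alpha^2)(1-\beta^2)}},\qquad
\kappa_*=\frac{1+\alpha\beta+\sqrt{(1-\alpha^2)(1-\beta^2)}}{1+\alpha\beta-\sqrt{(1-\alpha^2)(1-\beta^2)}} .
$$

Note that $C_0>1$ unless $\lambda=1$. The *error ratio* is the upper limit of the error of the iterates, divided by the smallest attainable error. Under the assumptions of Section 2, and for $\kappa<\kappa_*$, its worst-case value is $C^d$. The constant $C=C(\alpha,\lambda,\kappa)$ equals $C_0$ when $\kappa=1$. For positive Harris chains satisfying those assumptions, the results are as follows.

| Stepsizes | Worst-case error ratio |
|---|---|
| $\gamma_n=n^{-1}$ | exactly $C_0$ |
| $\gamma_n=n^{-p}$, $1/2<p<1$ | exactly $C_0^d$ |
| $1\le n\gamma_n\le\kappa$, $1<\kappa<\kappa_*$ | between $\big(\frac{\kappa+1}{2\sqrt\kappa}\big)^d$ and $C^d$ |
| $1\le n\gamma_n\le\kappa$, $\kappa\ge\kappa_*$ | infinite, already for $d=1$ |

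For $\alpha=0.99$ and $\lambda=0.9$, Tadić's constant is $10.9$, while $C_0\approx1.84$, $C_0^{20}\approx2\cdot10^5$ and $\kappa_*\approx1.07$.

Section 2 states the assumptions and compares them with earlier work. Section 3 proves the upper bounds, and Section 4 constructs the examples. The constant $C$ is evaluated in the Appendix.

## 2. Algorithm and assumptions

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain on a Borel subset of a Euclidean space, with kernel $P$ and $n$-step kernel $P_n$. Let $\alpha\in(0,1)$ and $\lambda\in[0,1]$. Given Borel features $\phi$ with values in $R^d$ and a Borel cost $g$, the algorithm is

$$
\theta_{n+1}=\theta_n+\gamma_{n+1}z_n\big(g(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n)\big),\qquad
z_n=\sum_{i=0}^n\beta^{n-i}\phi(X_i),
$$

with arbitrary $\theta_0\in R^d$. It approximates $f_*(x)=E\big(\sum_n\alpha^ng(X_n,X_{n+1})\mid X_0=x\big)$. Let $\Phi=(\phi^T,f_*)^T$ and

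$$
\xi(x,x')=g(x,x')+\alpha f_*(x')-f_*(x),\qquad V(x)=\int\xi^2(x,x')P(x,dx').
$$

Three assumptions of Tadić (2001) are kept, with their original labels.

**A2.** The chain has a unique invariant probability measure $\mu$.

**A3.** There is a Borel function $\psi\in L^2(\mu)$ such that, for all $x$, $\|\phi(x)\|\le\psi(x)$, $\int g^2(x,x')P(x,dx')\le\psi^2(x)$ and $\sum_n\alpha^n(P_n\psi^2)(x)<\infty$.

**A5.** $\Sigma=\int\phi\phi^Td\mu$ is positive definite.

His assumptions A1 (convergence of $n\gamma_n$ to a positive limit) and A4 (laws of large numbers at all lags) are replaced by the following. The numbers $p\in(1/2,1]$, $c>0$ and $\kappa\ge1$ are constants.

**B1.** $\gamma_{n+1}$ is a positive Borel function of $X_0,\dots,X_n$, and $c\le\liminf n^p\gamma_n\le\limsup n^p\gamma_n\le\kappa c$ w.p.1.

**B2.** $n^{-p}\sum_{i<n}\big(\Phi(X_i)\Phi^T(X_i)-\int\Phi\Phi^Td\mu\big)\to0$ w.p.1.

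**B3.** Either $V$ is bounded, or $p=1$ and the chain is positive Harris.

*Remark.* A3 gives $f_*^2\le(1-\alpha)^{-1}\sum_n\alpha^nP_n\psi^2$. Hence $f_*\in L^2(\mu)$, the function $V$ is finite and $\mu$-integrable, and $\int\xi(x,x')P(x,dx')=0$. On a positive Harris chain, the law of large numbers holds for every function of finitely many consecutive states that is integrable in stationarity (Tadić, 2001, Lemma 9). For such a chain A3 implies A4, and when $p=1$ it also implies B2.

Let $\mathcal E(\theta)=\|\theta^T\phi-f_*\|_{L^2(\mu)}$, with minimizer $\theta^\circ$ and minimum $\mathcal E_*$. Writing $e_n(\theta)=\theta^T\phi(X_n)-f_*(X_n)$ and $\xi_{n+1}=\xi(X_n,X_{n+1})$, the algorithm becomes

$$
\theta_{n+1}=\theta_n-\gamma_{n+1}z_n\big(e_n(\theta_n)-\alpha e_{n+1}(\theta_n)\big)+\gamma_{n+1}z_n\xi_{n+1}. \tag{1}
$$

B1 imposes no monotonicity on the stepsizes. B2 constrains how often states are visited, but not which states follow one another. In contrast, A4 and the rate condition of Liu, Chen and Zhang (2025, Assumption 6) make the whole update average out, so that the algorithm follows one differential equation. Under B1–B3 there need be no such equation.

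Earlier error bounds mostly concern the equilibrium of that equation. The standard refinement of the Tsitsiklis–Van Roy constant is $(1-\alpha_\lambda^2)^{-1/2}$, where $\alpha_\lambda=(\alpha-\beta)/(1-\beta)$ (see Bertsekas, 2015). The constant $C_0$ results from replacing $\alpha_\lambda$ by $(\alpha-\beta)/(1-\alpha\beta)$, so it is strictly smaller for $0<\lambda<1$. Instance-dependent bounds are due to Yu and Bertsekas (2010). Lower bounds for general estimators were given by Mou, Pananjady and Wainwright (2020) and by Amortila, Jiang and Szepesvári (2023).

Among results without stationarity, Schapire and Warmuth (1996) bounded the cumulative loss of a variant of TD(λ) on arbitrary sequences. The averaged bound (10) below is in the spirit of their potential argument. Khodadadian (2026) studied tabular tracking under changing kernels with a common invariant measure, where no approximation error arises. The main new point here is the exact value $C^d$ for the iterates themselves.

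Two further ideas are borrowed. The angle of an operator, and its characterization by a best scalar multiple as in Lemma 2, go back to Gustafson (see Gustafson, 1968). That reweighting the states can destabilize the algorithm is known from Tsitsiklis and Van Roy (1997). Theorems 1 and 4 give the exact amount of reweighting needed.

## 3. Error analysis

The upper bounds are Theorems 1 and 2. Lemmas 1 and 2 describe the relevant operator, and Lemma 3 connects it to the algorithm.

Let $U$ be the shift $(Ue)_n=e_{n+1}$ on the real space $\ell^2(Z)$. For a sequence $\rho:Z\to[1,\kappa]$, acting by multiplication, let

$$
L_\rho=(I-\beta U)^{-1}\rho\,(I-\alpha U).
$$

Let $\Omega$ be the supremum, over all such $\rho$ and all $e\ne0$, of the angle between $e$ and $L_\rho e$. When $\Omega<\pi/2$, put

$$
C=1/\cos\Omega,\qquad q=\sin^2\Omega=1-C^{-2}.
$$

Also let $a=\operatorname{artanh}\alpha$, $b=\operatorname{artanh}\beta$ and

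$$
k=\frac{\kappa-1}{\kappa+1},\qquad u=\sqrt{1-k^2}\cosh(a-b),\qquad v=k\cosh(a+b).
$$

Then $C_0=\cosh(a-b)$, and $\kappa<\kappa_*$ is equivalent to $v<1$. The first lemma is proved in the Appendix.

**Lemma 1.** *Let $1\le\kappa<\kappa_*$. Then $\Omega<\pi/2$ and*

$$
C\le\frac{u+v\sqrt{u^2+v^2-1}}{1-v^2}, \tag{2}
$$

*with equality if $\kappa=1$ or $\lambda\in\{0,1\}$. The same bound on the angle holds if $U$ is any orthogonal operator on a real Hilbert space and $\rho$ is self-adjoint with spectrum in $[1,\kappa]$.*

The next lemma turns the angle bound into a contraction with a common scale.

**Lemma 2.** *Let $1\le\kappa<\kappa_*$. There is $t_*>0$ such that $\|e-t_*L_\rho e\|^2\le q\|e\|^2$ for all $e$ and $\rho$.*

**Proof:** For each pair $(e,\rho)$ with $e\neq0$, the convex quadratic $t\mapsto\|e-tL_\rho e\|^2-q\|e\|^2$ is nonpositive precisely on a nonempty compact interval in $(0,\infty)$. It suffices to show that any two of these intervals meet.

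Suppose that two do not. At a point between them, both quadratics are positive and their slopes have opposite signs. Some positive combination has zero slope there, so it is positive everywhere.

Scale the two vectors by the square roots of the weights in this combination. Translate the two pairs far in opposite directions, add the vectors, and use each translated $\rho$ on its own half-line. As the distance grows, the coefficients of the quadratic of the new pair tend to those of the combination. That quadratic is eventually positive everywhere, a contradiction. □

The following lemma describes the algorithm over a short block. Let $x_n=\Sigma^{1/2}(\theta_n-\theta^\circ)$, so that $\mathcal E^2(\theta_n)=\mathcal E_*^2+\|x_n\|^2$. Let $\eta=c/t_*$. In the rest of this section, $K$ denotes finite constants that may depend on the sample path, but not on $h$ or $N$.

**Lemma 3.** *Let A2, A3, A5 and B1–B3 hold with $\kappa<\kappa_*$. W.p.1, for every $h\in(0,1]$ and all sufficiently large $N$, there is $\nu_N\in R^d$ such that, with $N'=N+\lfloor hN^p\rfloor$,*

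$$
\max_{N\le n\le N'}\|x_n-x_N\|\le Kh(1+\|x_N\|), \tag{3}
$$

$$
\|x_{N'}-x_N+h\eta\Sigma(x_N-\nu_N)\|\le Kh^2(1+\|x_N\|), \tag{4}
$$

$$
\|\nu_N\|^2\le q(\mathcal E_*^2+\|x_N\|^2)+h(1+\|x_N\|^2). \tag{5}
$$

**Proof:** Let $\mathcal I=\{N,\dots,N'-1\}$ and $\Phi_n=\Phi(X_n)$. By B2,

$$
(hN^p)^{-1}\sum_{n\in\mathcal I}\Phi_n\Phi_n^T\to\int\Phi\Phi^Td\mu,\qquad\|\Phi_n\|^2=o(n^p). \tag{6}
$$

The trace is the convolution of the features with a geometric sequence. Hence $\|z_n\|^2=o(n^p)$ and $\sum_{i<n}\|z_i\|^2=O(n)$, and for large $N$ also $\sum_{\mathcal I}\|z_n\|^2\le KhN^p$. The Cauchy–Schwarz inequality gives

$$
N^{-p}\sum_{n\in\mathcal I}\|z_n\|(\|\Phi_n\|+\|\Phi_{n+1}\|)\le Kh. \tag{7}
$$

Consider the noise in (1). For each integer $l$, the martingale series $\sum_n\gamma_{n+1}z_n\xi_{n+1}1\{V(X_n)\le l\}$ converges w.p.1, because $2p>1$ makes its conditional variances summable. If $V$ is bounded, this accounts for all the noise. Otherwise $p=1$ and the chain is positive Harris. By the Cauchy–Schwarz inequality and the law of large numbers, the sum over $\mathcal I$ of the norms of the remaining terms then has upper limit at most $K(\int_{V>l}Vd\mu)^{1/2}$. This tends to zero as $l\to\infty$. In both cases, the partial sums of the noise within $\mathcal I$ tend to zero uniformly.

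Now (1), (7) and the Gronwall inequality give (3).

For large $N$, B1 provides $\rho_n\in[1,\kappa]$ with $|N^p\gamma_{n+1}/c-\rho_n|\le2h$ on $\mathcal I$. Put $\rho_n=1$ elsewhere. Let $e_n=e_n(\theta_N)$ on $\mathcal I$ and $e_n=0$ elsewhere. Sum (1) over $\mathcal I$, drop the noise, and make these replacements:

- $\theta_n$ by $\theta_N$, and $\gamma_{n+1}$ by $cN^{-p}\rho_n$. By (3) and (7), the error is at most $Kh^2(1+\|x_N\|)$.
- $z_n$ by $z_n-\beta^{n-N+1}z_{N-1}$, and $e_{N'}(\theta_N)$ by $0$. Since $\|z_n\|$ and $\|\Phi_n\|$ are $o(n^{p/2})$, the error is $o(1)(1+\|x_N\|)$.

Exchanging the order of summation yields

$$
\Big\|\theta_{N'}-\theta_N+cN^{-p}\sum_{n\in\mathcal I}\phi(X_n)(L_\rho e)_n\Big\|\le Kh^2(1+\|x_N\|).
$$

By Lemma 2, $t_*L_\rho e=e-w$ with $\|w\|^2\le q\|e\|^2$. Set $\nu_N=(hN^p)^{-1}\Sigma^{-1/2}\sum_{\mathcal I}\phi(X_n)w_n$. By (6),

$$
(hN^p)^{-1}\sum_{n\in\mathcal I}\phi(X_n)e_n=\Sigma^{1/2}x_N+o(1)(1+\|x_N\|),
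$$

which proves (4). By (6) and the Cauchy–Schwarz inequality, $\|\nu_N\|^2\le(1+o(1))(hN^p)^{-1}\|w\|^2$. Moreover, $(hN^p)^{-1}\|e\|^2=\mathcal E_*^2+\|x_N\|^2+o(1)(1+\|x_N\|^2)$. This proves (5). □

The main upper bound uses one Lyapunov function for each eigenvalue of $\Sigma$, proceeding from the slowest direction to the fastest.

**Theorem 1.** *Let A2, A3, A5 and B1–B3 hold with $\kappa<\kappa_*$. Let $\sigma_1<\dots<\sigma_m$ be the distinct eigenvalues of $\Sigma$, and let $\bar\theta_n=\sum_{i=1}^ni^{-p}\theta_i\big/\sum_{i=1}^ni^{-p}$. Then, w.p.1,*

$$
\limsup_{n\to\infty}\mathcal E(\theta_n)\le C^m\mathcal E_*\le C^d\mathcal E_*, \tag{8}
$$

$$
\limsup_{n\to\infty}\mathcal E^2(\theta_n)\le\big(1+(C^2-1)\sigma_m/\sigma_1\big)\mathcal E_*^2, \tag{9}
$$

$$
\limsup_{n\to\infty}\mathcal E(\bar\theta_n)\le C\mathcal E_*. \tag{10}
$$

**Proof:** Let $\Pi_i$ be the spectral projection for $\sigma_i$. Put $Q_j=\sum_{i\ge j}\Pi_i$ and $W_j(x)=\sum_{i\ge j}\sigma_i^{-1}\|\Pi_ix\|^2$. Then

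$$
\|\Pi_jx\|^2\le\sigma_jW_j(x)\le\|Q_jx\|^2. \tag{11}
$$

Fix a small $h$ and divide the large times into consecutive blocks as in Lemma 3. Write $x$ and $x^+$ for the values at the two ends of a block. By (4),

$$
W_j(x^+)\le W_j(x)-2h\eta\langle Q_jx,x-\nu\rangle+Kh^2(1+\|x\|^2).
$$

Since $-2\langle Q_jx,x-\nu\rangle\le\|\nu\|^2-\|Q_jx\|^2$, (5) gives

$$
W_j(x^+)\le W_j(x)+h\eta\Big[q\big(\mathcal E_*^2+\|(I-Q_j)x\|^2\big)-(1-q)\|Q_jx\|^2\Big]+Kh^2(1+\|x\|^2). \tag{12}
$$

For $j=1$ one has $Q_1=I$. For small $h$, (11) and (12) then imply

$$
W_1(x^+)\le\big(1-\tfrac12h\eta(1-q)\sigma_1\big)W_1(x)+Kh .
$$

Together with (3), this shows that $\{x_n\}$ is bounded. The last term of (12) may therefore be replaced by $Kh^2$.

Take upper limits along the block endpoints. Let $R_0=\mathcal E_*^2$ and $R_j=\mathcal E_*^2+\limsup\sum_{i\le j}\|\Pi_ix\|^2$. By (11) and (12),

$$
\limsup\|\Pi_jx\|^2\le\limsup\sigma_jW_j(x)\le\frac q{1-q}R_{j-1}+Kh. \tag{13}
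$$

Thus $R_j\le C^2R_{j-1}+Kh$, and so $R_m\le C^{2m}\mathcal E_*^2+Kh$. Using (3) inside the blocks and letting $h\to0$ gives (8). Similarly, (13) for $j=1$ and the inequality $\|x\|^2\le\sigma_mW_1(x)$ give (9).

Finally, sum (12) for $j=1$ over the blocks. The average of $\mathcal E_*^2+\|x\|^2$ over the endpoints has upper limit at most $C^2\mathcal E_*^2+Kh$. The sum of $n^{-p}$ over a late block is $h(1+O(h))$. Hence (3), the convexity of $\mathcal E^2$ and the limit $h\to0$ give (10). □

Under A1–A5 the iterates converge w.p.1 to a point $\theta_*$ (Tadić, 2001, Theorem 1). For the two-sided stationary chain, with the trace summed over the whole past, $\theta_*$ is the unique solution of

$$
E\big[z_0\big(e_0(\theta)-\alpha e_1(\theta)\big)\big]=0. \tag{14}
$$

The next result gives the optimal constant in Tadić's Theorem 2.

**Theorem 2.** *Under A2, A3 and A5, $\mathcal E(\theta_*)\le C_0\mathcal E_*$. For every $d$, equality with $\mathcal E_*>0$ holds on some finite irreducible chain.*

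**Proof:** Let $U$ be the shift on the $L^2$ space of the stationary chain. Let $L=(I-\beta U)^{-1}(I-\alpha U)$ and $e=e_0(\theta_*)$. Equation (14) says that $Le$ is orthogonal to the components of $\phi(X_0)$. Lemma 1 with $\kappa=1$ gives

$$
C_0^{-1}\|e\|\|Le\|\le\langle e,Le\rangle=\langle e_0(\theta^\circ),Le\rangle\le\mathcal E_*\|Le\|.
$$

The bound follows because $L$ is invertible.

For equality, let the chain alternate between $1$ and $-1$. Take $\phi(x)=1+\mathrm e^{b-a}x$, $f_*(x)=x-\mathrm e^{b-a}$ and

$$
g(x,x')=f_*(x)-\alpha f_*(x'). \tag{15}
$$

For any bounded $f_*$ and any kernel, the cost (15) has cost-to-go function $f_*$, and $\xi=0$. In the basis $1,x$, the operator $L$ is a multiple of $\operatorname{diag}(\mathrm e^{b-a},\mathrm e^{a-b})$. Hence $\theta_*=\langle\phi,Lf_*\rangle/\langle\phi,L\phi\rangle=\sinh(a-b)$. Since $\phi$ and $f_*$ are orthogonal and have equal norms, $\mathcal E(\theta_*)=C_0\mathcal E_*$. For $d>1$, append $d-1$ independent fair signs, redrawn at each step, to the state and use them as the other features. □

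## 4. Examples

This section shows that neither (8) nor the threshold $\kappa_*$ can be improved. In the main example, a finite $d$-dimensional grid is scanned repeatedly, and each scan visits every point once. The target function and the visiting frequencies never change. When $\kappa=1$, only the direction of scanning changes.

The construction is a tensor power of a problem with one feature. Let $L$ be a bounded operator on a real Hilbert space $H$, with $\langle w,Lw\rangle>0$ for $w\neq0$. Let $e$ be a unit vector making an angle $\omega\in(0,\pi/2)$ with $Le$. Define orthonormal vectors $w_0,w_1$ by

$$
w_0=Le/\|Le\|,\qquad e=w_0\cos\omega+w_1\sin\omega .
$$

In $H^{\otimes d}$, the vectors

$$
Y^0=w_0^{\otimes d},\qquad Y^j=e^{\otimes(j-1)}\otimes w_1\otimes w_0^{\otimes(d-j)},\quad1\le j\le d, \tag{16}
$$

are orthonormal. Let $L_j$ act as $L$ on the $j$-th factor, and let $M_j=[\langle Y^i,L_jY^l\rangle]_{0\le i,l\le d}$. For $s>1$, put $D=\operatorname{diag}(0,s,s^2,\dots,s^d)$.

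**Lemma 4.** *Let $1<C'<1/\cos\omega$. There is $s>1$, independent of $d$, with the following property. For all $d$ and $R\geq1$, there are $T_1,\dots,T_d>0$ such that*

$$
\big\|\exp(-T_dDM_d)\cdots\exp(-T_1DM_1)\,y\big\|>(C')^d \tag{17}
$$

*for every $y=(y_0,\dots,y_d)$ with $y_0=1$ and $\|y\|\le R$.*

**Proof:** Let $\hat y^j$ be the unit coordinate vector of $e^{\otimes j}\otimes w_0^{\otimes(d-j)}$ in the system (16). With standard basis vectors $\mathbf 1_j$, one has $\hat y^0=\mathbf 1_0$ and $\hat y^j=\hat y^{j-1}\cos\omega+\mathbf 1_j\sin\omega$.

Put $c_1=\langle w_1,Lw_1\rangle$ and $c_2=\langle e,Le\rangle$. For $i>j$, the $i$-th row and column of $M_j$ vanish except for the diagonal entry $c_2$, because $w_0\perp w_1$. From $\langle w_1,Le\rangle=0$ one gets $\langle w_1,Lw_0\rangle=-c_1\tan\omega$. Therefore

$$
(M_jy)_j=c_1\big(y_j-\langle y,\hat y^{j-1}\rangle\tan\omega\big).
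$$

Let $F_j$ be the projection that keeps the coordinates below $j$, replaces $y_j$ by $\langle y,\hat y^{j-1}\rangle\tan\omega$, and sets the others to zero. Then $F_j\hat y^{j-1}=\hat y^j/\cos\omega$. Also, $F_j$ maps the orthogonal complement of $\hat y^{j-1}$ into that of $\hat y^j$ without increasing norms.

Take $T_j=Ts^{-j}$. On the coordinates $0,\dots,j$, the matrix $T_jDM_j$ is within $T\|L\|/s$ of $Tc_1(I-F_j)$, and

$$
\exp\big(-Tc_1(I-F_j)\big)=F_j+\mathrm e^{-Tc_1}(I-F_j).
$$

The map $\exp(-T_jDM_j)$ multiplies each of the other coordinates by at most $\mathrm e^{-Tc_2}$. Choose $\varepsilon>0$ with $1/\cos\omega-2\varepsilon>\max\{C',1+2\varepsilon\}$. Taking first $T$ and then $s$ large, independently of $j$ and $d$, gives $\|\exp(-T_jDM_j)-F_j\|\le\varepsilon$.

Suppose that $y$ has component $t>0$ along $\hat y^{j-1}$ and an orthogonal part of norm at most $t$. Its image has component at least $(1/\cos\omega-2\varepsilon)t$ along $\hat y^j$, and an orthogonal part of norm at most $(1+2\varepsilon)t$. The property thus passes from $j-1$ to $j$, and the component grows by a factor exceeding $C'$.

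To start the induction, enlarge $T_1$. As $T_1\to\infty$, $\exp(-T_1DM_1)$ tends to $F_1$, and $F_1y=\hat y^1/\cos\omega$ whenever $y_0=1$. □

The product in (17) is now realized by the algorithm. A *sweep system* consists of:

- a finite set $S$ and a map $Y=(Y^0,\dots,Y^d)^T:S\to R^{d+1}$ with $\sum_SYY^T=I$;
- $d$ enumerations $(x^j_n)_{0\le n<|S|}$ of $S$ with a common first element, extended periodically in $n$;
- weights $\rho_j:S\to[1,\kappa]$, $1\le j\le d$.

Its matrices are

$$
\hat M_j=\sum_{n=0}^{|S|-1}\rho_j(x_n^j)\sum_{i\ge0}\beta^iY(x^j_{n-i})\big(Y(x_n^j)-\alpha Y(x^j_{n+1})\big)^T .
$$

A *sweep of type $j$* runs once through the $j$-th enumeration, with $\gamma_{n+1}$ equal to $(n+1)^{-p}$ times the weight $\rho_j$ of the point visited at time $n$. A *round* consists of $d$ phases, the $j$-th being a run of sweeps of type $j$. The *duration* of a phase is the sum of $(n+1)^{-p}$ over the starting times $n$ of its sweeps.

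The features are $s^{i/2}Y^i$, $1\le i\le d$. The target is $f_*=-Y^0$ and the cost is (15). Errors are measured under the uniform law on $S$. Thus $\mathcal E_*=|S|^{-1/2}$, and $\Sigma$ has condition number $s^{d-1}$.

**Lemma 5.** *Let $\kappa<\kappa_*$, and apply Lemma 4 with $R=C^d+1$. Consider a sweep system whose matrices are close enough to $M_1,\dots,M_d$ for (17) to hold for them as well. Let the trajectory be a sequence of rounds whose phase durations converge to $T_1,\dots,T_d$ along a subsequence. Then $\limsup\mathcal E(\theta_n)\ge(C')^d\mathcal E_*$ for every $\theta_0$.*

**Proof:** Let $y(n)=(1,s^{1/2}\theta_{n,1},\dots,s^{d/2}\theta_{n,d})$, so that $\mathcal E(\theta_n)=\|y(n)\|\mathcal E_*$. The sums in B2 are bounded and $\xi=0$. Hence the proof of Theorem 1 applies to this single trajectory and gives $\|y(n)\|\le R$ eventually.

In a phase that began at time $n_0$, the trace differs from its periodic value by $O(\beta^{n-n_0})$. By (1), a sweep of type $j$ starting at time $n$ therefore multiplies $y(n)$ by

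$$
I-(n+1)^{-p}D\hat M_j+O\big(n^{-2p}+n^{-p}\beta^{n-n_0}\big),
$$

where $0^0=1$. The remainders sum to $o(1)$ over the phase. Along the subsequence, the map of the $j$-th phase thus converges to $\exp(-T_jD\hat M_j)$. The claim follows from (17). □

**Theorem 3.** *Let $p\in(1/2,1]$, $1\le\kappa<\kappa_*$ and $1<C'<C$. There is $s>1$ such that, for every $d$, some problem with $d$ bounded features and bounded costs satisfies A2, A3, A5 and B1–B3, and*

$$
\limsup_{n\to\infty}\mathcal E(\theta_n)\ge(C')^d\mathcal E_*>0\quad\text{w.p.1, for every }\theta_0 .
$$

*In this problem $\Sigma$ has condition number $s^{d-1}$. If $\kappa=1$, then $\gamma_n=n^{-p}$. If $p<1$, the chain is irreducible and positive recurrent on a countable space, so A4 holds too.*

**Proof:** Choose $\rho$ and a unit vector $e\in\ell^2(Z)$ whose angle $\omega$ with $L=L_\rho e$'s operator image satisfies $1/\cos\omega>C'$; that is, take $L=L_\rho$ and let $\omega$ be the angle between $e$ and $Le$. The vectors (16) are functions on $Z^d$. Replace $w_0,w_1$ by a nearby orthonormal pair with finite supports, and $e$ by the corresponding combination. The vectors (16) remain orthonormal, and the matrices $M_j$ change arbitrarily little.

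Take $S=\{-J,\dots,J\}^d$. Let the $j$-th enumeration be a lexicographic order in which the $j$-th coordinate increases fastest, and let $\rho_j(x)=\rho(x_j)$. Only a fixed number of lines parallel to the $j$-th axis meet the support of $Y$. For large $J$, the terms of $\hat M_j$ that stay within one traversal of such a line sum to $[\langle Y^i,L_jY^l\rangle]$. In all other terms the trace has crossed a run of zeros whose length grows with $J$, so their sum tends to zero. This provides a sweep system as in Lemma 5.

*The case $p<1$.* At the start of the $i$-th round, draw a positive integer $\ell_i$ independently, with $\Pr(\ell_i=l)$ proportional to $l^{-1-1/p}$. Let phase $j$ consist of $\lceil\ell_iT_j\rceil$ sweeps. Take as the state the current value of $\ell_i$ together with the position in the round. This chain is irreducible, and it is positive recurrent because the mean round length $\bar n$ is finite. Its invariant measure projects to the uniform law on $S$.

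The starting times of the rounds satisfy $n_i\sim i\bar n$ w.p.1. For each $\varepsilon>0$, the events $\{1\le\ell_i(i\bar n)^{-p}\le1+\varepsilon\}$ are independent and have probabilities of order $1/i$. By the Borel–Cantelli lemma, w.p.1 there is a subsequence along which $\ell_in_i^{-p}\to1$. These rounds have length $o(n_i)$, so their phase durations converge to $T_1,\dots,T_d$. Lemma 5 applies.

*The case $p=1$.* End phase $j$ with the first sweep at which its duration reaches $T_j$. This gives a deterministic trajectory to which Lemma 5 applies. To make it a homogeneous chain, append the coordinate $1/(n+1)$ to the point visited at time $n$. Add a copy $S\times\{0\}$ on which the chain repeats the sweep of type 1. The uniform law on this copy is the unique invariant probability measure, and it is the weak limit of the empirical measures of the trajectory. □

Theorems 1 and 3 show that the worst-case error ratio is exactly $C^d$. The case $C=1$ is immediate. For $p=1$ the chain just constructed is not Harris recurrent. The last theorem treats finite chains, for which A2–A5 all hold and only A1 is relaxed.

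**Theorem 4.** *Let $p\in(1/2,1]$. Each of the following occurs, for every $\theta_0$, on a finite deterministic cycle satisfying A2–A5, with $\mathcal E_*>0$ and deterministic stepsizes such that $1\le n^p\gamma_n\le\kappa$.*

*(i) If $1<\kappa<\kappa_*$, $1<C'<(\kappa+1)/(2\sqrt\kappa)$ and $d\ge1$, then $\limsup\mathcal E(\theta_n)\ge(C')^d\mathcal E_*$.*

*(ii) If $\kappa\ge\kappa_*$, then $\theta_n\to\infty$, with two states and one feature.*

**Proof:** (i) Take $H=R^2$, $L=\frac{1-\alpha}{1-\beta}\operatorname{diag}(1,\kappa)$ and $e$ proportional to $(\sqrt\kappa,1)$. Then $1/\cos\omega=(\kappa+1)/(2\sqrt\kappa)$, and the vectors (16) are functions on $\{1,2\}^d$.

Let $S=\{1,2\}^d\times\{1,\dots,J\}$. Extend these functions to be constant in the last coordinate, and divide them by $\sqrt J$. Use the same enumeration for every $j$, with the last coordinate increasing fastest. Let $\rho_j(x)$ be $1$ if $x_j=1$ and $\kappa$ if $x_j=2$. On each constant run of length $J$, the trace approaches $Y/(1-\beta)$ geometrically. Hence $\hat M_j=M_j+O(1/J)$.

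End each phase when its duration reaches $T_j$, and apply Lemma 5. The chain is one fixed cycle, and the phases affect only the stepsizes.

(ii) It suffices to take $\kappa=\kappa_*$, so that $v=1$. Let $X_n=(-1)^n$, $\rho_n=\frac{\kappa+1}2(1+k(-1)^n)$ and $\gamma_{n+1}=\rho_n(n+1)^{-p}$. On sequences of period two, in the basis $1,(-1)^n$, the operator $L_\rho$ is a positive multiple of

$$
G=\begin{pmatrix}\mathrm e^{b-a}&k\,\mathrm e^{a+b}\\k\,\mathrm e^{-a-b}&\mathrm e^{a-b}\end{pmatrix}. \tag{18}
$$

Take $\phi(x)=1-\mathrm e^{b-a}x$, $f_*=1$ and the cost (15). Then

$$
\langle\phi,G\phi\rangle=2\mathrm e^{b-a}(1-v)=0,\qquad\langle\phi,Gf_*\rangle=\mathrm e^{b-a}(1-k\,\mathrm e^{-a-b})>0 .
$$

Two steps of (1) give $\theta_{n+2}=(1+O(n^{-2p}))\theta_n+c'n^{-p}+O(n^{-2p})$ with $c'>0$. Since $\sum n^{-2p}<\infty$ and $\sum n^{-p}=\infty$, it follows that $\theta_n\to\infty$. □

## 5. Conclusion

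Under A1–A5, the optimal error constant of TD(λ) is $C_0$ in every dimension. When A1 and A4 are replaced by B1–B3, a finite constant survives precisely for $\kappa<\kappa_*$, and its optimal value is $C^d$. The exponential loss requires an ill-conditioned feature covariance, by (9), and weighted averaging of the iterates removes it, by (10).

Two quantities remain undetermined. One is a closed form for $C$ when $0<\lambda<1$ and $\kappa>1$. The other is the exact base of the exponential for positive Harris chains when $p=1$ and $1<\kappa<\kappa_*$. By (2), the two bounds obtained for that base agree in the limit $\alpha\to0$.

## Appendix

**Proof of Lemma 1:** Let $m=\sqrt{1-k^2}$, $r=\sqrt{u^2+v^2}\ge1$ and

$$
\bar\Omega=\arccos(u/r)+\arccos(1/r).
$$

The function $F(t)=u\cos t+v\sin t$ satisfies $F(\pi/2)=v<1$. Hence $\bar\Omega<\pi/2$, and $\bar\Omega$ is the largest solution of $F=1$ in $[0,\pi/2]$. The addition formula shows that $1/\cos\bar\Omega$ is the right side of (2).

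*Upper bound.* Assume $\kappa>1$. The case $\kappa=1$ follows by letting $\kappa\downarrow1$. Let $A(z)=\cosh a-z\sinh a$, $B(z)=\cosh b-z\sinh b$ and $\tilde\rho=\rho/\sqrt\kappa$. The vector $y=B(U)^{-1}\tilde\rho A(U)e$ is a positive multiple of $L_\rho e$. Since $2\tilde\rho\ge m(I+\tilde\rho^2)$,

$$
2\langle A(U)e,B(U)y\rangle-m\big(\|A(U)e\|^2+\|B(U)y\|^2\big)\ge0. \tag{19}
$$

Put $\tau=\sin\bar\Omega/k$. It suffices to show that $2\langle e,y\rangle-(\|e\|^2+\|y\|^2)\cos\bar\Omega$ is at least $\tau$ times the left side of (19). By the spectral theorem, this holds if

$$
\begin{pmatrix}\tau m|A|^2-\cos\bar\Omega&1-\tau A\bar B\\1-\tau\bar AB&\tau m|B|^2-\cos\bar\Omega\end{pmatrix}
$$

is nonnegative definite for $|z|=1$. Its determinant is

$$
2\tau\operatorname{Re}(A\bar B)-(1+|A|^2|B|^2)\sin^2\bar\Omega-\tau m(|A|^2+|B|^2)\cos\bar\Omega .
$$

On the unit circle, $|A|^2$, $|B|^2$ and $\operatorname{Re}(A\bar B)$ are affine in $\operatorname{Re}z$, and the first two are nonincreasing. The determinant is therefore concave in $\operatorname{Re}z$. At $z=\pm1$ one has $A=\mathrm e^{\mp a}$ and $B=\mathrm e^{\mp b}$, and the determinant equals $2\tau AB(1-F(\bar\Omega))=0$. So it is nonnegative on the circle.

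It remains to show that the second diagonal entry is positive. Since $|B|^2\ge\mathrm e^{-2b}$, it is enough that $\bar\Omega>t_0$, where $t_0=\arctan(k\,\mathrm e^{2b}/m)$. Put $\zeta=m^2+k^2\mathrm e^{4b}$. As $a\ge b$,

$$
F(t_0)=\frac{m^2\cosh(a-b)+k^2\mathrm e^{2b}\cosh(a+b)}{\sqrt\zeta}\ge\frac{1+\zeta}{2\sqrt\zeta}\ge1 .
$$

The first inequality is strict if $a>b$, and the second is strict if $a=b>0$. Thus $F(t_0)>1>F(\pi/2)$, which gives $\bar\Omega>t_0$.

*Equality for $\kappa=1$ or $\lambda=1$.* Truncating sequences of period two to long intervals shows that $\Omega$ is at least the largest angle between $x$ and $Gx$, with $G$ given by (18). In complex notation, $Gx=z_1x+z_2\bar x$, where

$$
\operatorname{Re}z_1=\cosh(a-b),\qquad|z_1|^2=\cosh^2(a-b)+k^2\sinh^2(a+b),\qquad|z_1|^2-|z_2|^2=m^2 .
$$

The ratio $Gx/x$ runs over the circle with center $z_1$ and radius $|z_2|$. The largest angle is therefore

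$$
\arccos\big(\cosh(a-b)/|z_1|\big)+\arccos\big(m/|z_1|\big).
$$

If $k=0$ or $a=b$, then $|z_1|=r$ and this angle equals $\bar\Omega$.

*Equality for $\lambda=0$.* Here $\bar\Omega=\omega_1+\omega_2$, where $\omega_1=\arcsin\alpha$ and $\omega_2=\arcsin k$. Let $x,x'\in R^2$ be the unit vectors with polar angles $\pi/4-\omega_2/2-\omega_1$ and $-\pi/4-\omega_2/2$. Then $x-\alpha x'$ has polar angle $\pi/4-\omega_2/2$, and $y=\operatorname{diag}(1,\kappa)(x-\alpha x')$ has polar angle $\pi/4+\omega_2/2$. The angle between $x$ and $y$ is thus $\bar\Omega$.

Since $\bar\Omega<\pi/2$, the polar angle of $x$ lies in $(-\pi/4,\pi/4)$. Consequently,

$$
\Delta=x_1^2-x_1'^2=x_2'^2-x_2^2>0 .
$$

For $n\ge0$, set $e_n=(x_1'/x_1)^n$ and $\rho_n=1$. For $n<0$, set $e_n=(x_2/x_2')^{|n|}$ and $\rho_n=\kappa$. The pair $(e_n,(L_\rho e)_n)$ is a multiple of $(x_1,y_1)$ for $n\ge0$, and of $(x_2,y_2)$ for $n<0$. On each half-line the squares of the multipliers sum to $1/\Delta$. Hence $e$ and $L_\rho e$ make the same angle as $x$ and $y$. □
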